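# Gradient-Free Learning of Supervised PageRank: a Convergence Proof without Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random gradient-free method with an inexact oracle that Bogolubsky et al. (2016) proposed for learning Supervised PageRank, and we give a short proof of its convergence theorem. The usual analysis passes to a smoothed objective and applies the divergence theorem. Our proof pairs each random direction with one mirror image and applies the one-dimensional mean value theorem. It covers the convex and the strongly convex case in every dimension, with the original stepsize. It also gives the best possible coefficient for the term linear in the oracle error. As a result, the convex estimate holds as originally printed exactly when the dimension is at least 11. In lower dimensions one printed constant is false, and our theorem supplies the correct one. The original strongly convex estimate and choice of parameters are valid in all dimensions.

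## 1. INTRODUCTION

PageRank [13] scores the nodes of a graph by the stationary distribution of a random walk. In Supervised PageRank [16], the walk depends on features of nodes and edges through $m$ parameters, which are fitted to assessors' judgments. The stationary distribution is computed iteratively, so the resulting loss $f$ is available only up to an error $\delta$.

Bogolubsky et al. [2] handle this with a two-level method. The lower level approximates the loss. The upper level takes projected steps along random directions, using finite differences of length $\mu$. Their main theorem on this method [2, Theorem 1] concerns a convex $L$-smooth function on a set of diameter at most $D$. It asserts that the best iterate $\hat x_M$ after $M$ steps satisfies

$$
\mathbb E f(\hat x_M)-f^*\le \frac{8mLD^2}{M+1}+\frac{\mu^2L(m+8)}{8}+\frac{\delta mD}{4\mu}+\frac{\delta^2m}{L\mu^2}. \tag{1.1}
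$$

An extended version [2, Appendix B] adds a linear rate for strongly convex functions. This theorem, in its extended form, is our subject. The gradient-based results of [2] are independent of it and are not treated here.

The proof in [2] adapts that of Nesterov and Spokoiny [12]. It introduces the average $f_\mu$ of $f$ over balls of radius $\mu$. It then relies on the convexity of $f_\mu$, on a two-sided comparison of $f_\mu$ with $f$, and on the fact that the exact finite-difference vector has mean $\nabla f_\mu$. This last fact comes from the divergence theorem [7, 9]. The same route is taken in Shamir's simplified analysis for Lipschitz functions [15], in the survey [8], and in recent work on bounded errors [5, 6, 14]. One can instead bound the norm of the bias relative to $\nabla f$, as in [1]. However, this leaves a term proportional to $L\mu D$, whereas the corresponding term of (1.1) is quadratic in $\mu$.

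Our proof does not compute the mean of the finite-difference vector. Only its component along $x-x^*$ matters, and only a lower bound on that component is needed. We reflect the random direction in the hyperplane orthogonal to $x-x^*$. The two trial points then span a chord parallel to $x-x^*$, so the difference of the two values of $f$ is a multiple of $\langle\nabla f(z),x-x^*\rangle$ for some $z$ near $x$. One inequality bounds this quantity for all such $z$, and it also cancels the gradient term in the second moment of the step.

One constant in (1.1) requires care. The derivation in [2, Appendix B] replaces $2\delta mh\|x_k-x^*\|/\mu$ by $\delta mhD/(4\mu)$, although only $\|x_k-x^*\|\le D$ is known. That step supports the term $2\delta mD/\mu$, which agrees with the earlier preprint [3]. We obtain $\kappa_m\delta mD/\mu$, where $\kappa_m\le m^{-1/2}$ is the mean absolute value of a coordinate on the unit sphere. We also show that $\kappa_m$ cannot be decreased. Thus our proof gives (1.1) in every dimension in which (1.1) is true.

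Several ingredients are borrowed. The recursion for the distance to the minimizer and the second-moment estimate follow [2, 12]. The use of a gradient at a nearby point as an inexact gradient appears in [4]. We combine it with the shift used in the textbook proof of co-coercivity [10, Theorem 2.1.5]. The order $\sqrt m$ of the error term is known [6], and the coefficient $m\kappa_m$ occurs in the upper bounds of [5]. Pairing the ends of parallel chords is also the first step in the classical proof of the divergence theorem. Our contribution is to follow that step with a pointwise inequality, which makes the integration over the ball and the function $f_\mu$ unnecessary. We know of no earlier analysis of the method along these lines.

Section 2 recalls the model and the lower level. Section 3 states the convergence theorem and applies it to the learning problem. Section 4 compares the proofs. All proofs are in the Appendix, and the proof of the main theorem (Appendix B.1) needs only the definitions of Section 3.1.

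## 2. MODEL DESCRIPTION AND CALCULATION OF THE LOSS

We use the model of [2]. Each query $q\in Q$ has a directed graph with at most $p$ nodes and outdegrees at most $s$, where $s\ge1$. The weight of a seed node or an edge is a linear form, with nonnegative coefficients, in a positive parameter vector $\varphi\in\mathbb R^m$. Normalizing these weights gives a restart distribution $\pi_q^0(\varphi)$ and a row-stochastic matrix $P_q(\varphi)$. The row of a node without outgoing edges is $\pi_q^0(\varphi)^T$. For a fixed $\alpha\in(0,1)$, the ranking vector solves

$$
\pi_q=\alpha\pi_q^0+(1-\alpha)P_q^T\pi_q. \tag{2.1}
$$

The learning problem is to minimize

$$
f(\varphi)=\frac1{|Q|}\sum_{q\in Q}\big\|(A_q\pi_q(\varphi)+b_q)_+\big\|^2 \tag{2.2}
$$

over a Euclidean ball $\Phi$ of radius $R$. The matrix $A_q$ has at most $r$ rows, each containing one $1$, one $-1$, and otherwise zeros. The entries of $b_q$ lie in $[0,1]$. Here and below, an unmarked norm is Euclidean.

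The lower level is the method of Nesterov and Nemirovski [11]:

$$
\tilde\pi_q=\frac{\alpha}{1-(1-\alpha)^{N+1}}\sum_{k=0}^N(1-\alpha)^k(P_q^T)^k\pi_q^0. \tag{2.3}
$$

Let $\tilde f$ denote (2.2) with $\tilde\pi_q$ in place of $\pi_q$.

**Lemma 1** (cf. [2, Lemma 1]). *Let $0<\delta\le1$ and $N=\lceil\frac1\alpha\ln\frac{8r}\delta\rceil-1$. Then $|\tilde f(\varphi)-f(\varphi)|\le\delta$, and one value of $\tilde f$ costs $O(|Q|(mps+psN+r))$ arithmetic operations.*

Appendix A proves this lemma, which is used only in Section 3.2.

## 3. RANDOM GRADIENT-FREE OPTIMIZATION

### 3.1. GENERAL FRAMEWORK

In this subsection, $f:\mathbb R^m\to\mathbb R$ is any convex function of class $C_L^{1,1}$, that is,

$$
0\le f(y)-f(z)-\langle\nabla f(z),y-z\rangle\le\frac L2\|y-z\|^2\qquad\text{for all }y,z\in\mathbb R^m. \tag{3.1}
$$

Let $X$ be a closed convex set of diameter at most $D$. Suppose that $f$ attains its minimum $f^*$ over $X$ at a point $x^*\in\operatorname{int}X$, so that $\nabla f(x^*)=0$.

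Fix $\mu>0$. The oracle is a measurable function $\tilde f$ with $|\tilde f-f|\le\delta$. As in the proof in [2], this bound is required at all points that the method can query. These lie within distance $\mu$ of $X$. For $\xi$ uniform on the unit sphere, put

$$
g(x,\xi)=\frac m\mu\big(\tilde f(x+\mu\xi)-\tilde f(x)\big)\xi,\qquad \kappa_m=\mathbb E\big|[\xi]_1\big|.
$$

> **Algorithm 1** (the method of [2]).
>
> **Input:** $x_0\in X$ and an integer $M\ge0$. Put $h=\frac1{8mL}$.
>
> **For** $k=0,\dots,M$: draw an independent copy $\xi_k$ of $\xi$, and let $x_{k+1}$ be the Euclidean projection of $x_k-hg(x_k,\xi_k)$ onto $X$.
>
> **Output:** a point $\hat x_M$ among $x_0,\dots,x_M$ with the least value of $f$.

**Theorem 1.** *Under the above assumptions, put*

$$
B=\frac{\mu^2L(m+16)}{16}+\frac{\kappa_m\delta mD}{\mu}+\frac{\delta^2m}{L\mu^2}.
$$

*Then for all $m\ge1$ and $M\ge0$,*

$$
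\mathbb Ef(\hat x_M)-f^*\le\frac1{M+1}\sum_{k=0}^M\big(\mathbb Ef(x_k)-f^*\big)\le\frac{4mLD^2}{M+1}+B. \tag{3.2}
$$

*If $f$ is also strongly convex with constant $\tau>0$, then with $\theta=1-\frac{\tau}{8mL}$,*

$$
\mathbb Ef(x_M)-f^*\le\frac L2\Big(\theta^MD^2+(1-\theta^M)\frac{2B}\tau\Big). \tag{3.3}
$$

Appendix B.1 gives the proof. The statements of [2] follow by comparing constants, which is done in Appendix B.2.

**Corollary 1.** *Under the same assumptions, the following hold.*

*(a) Inequality (1.1) holds for $m\ge11$. For every $m$, it holds with $\kappa_m$ in place of the factor $\frac14$.*

*(b) For every $m$, the strongly convex estimate of [2] holds:*

$$
\mathbb Ef(x_M)-f^*\le\frac L2\Big(\delta_\mu+\Big(1-\frac\tau{16mL}\Big)^M(D^2-\delta_\mu)\Big),
$$

*where $\delta_\mu=\frac{\mu^2L(m+8)}{4\tau}+\frac{4m\delta D}{\tau\mu}+\frac{2m\delta^2}{\tau\mu^2L}$.*

*(c) For every $m$ and $\varepsilon>0$, we have $\mathbb Ef(\hat x_M)-f^*\le\varepsilon$ if*

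$$
M=\Big\lceil\frac{32mLD^2}\varepsilon\Big\rceil,\qquad \mu=\sqrt{\frac{2\varepsilon}{L(m+8)}},\qquad \delta\le\frac{\varepsilon\mu}{8\sqrt m\,D}. \tag{3.4}
$$

The values of $M$ and $\mu$ in (3.4) are those of [2], and the admissible $\delta$ is $\sqrt m$ times larger. The next result, proved in Appendix B.3, shows that the restriction in (a) is necessary.

**Theorem 2.** *Let $m\ge1$, $0\le c<\kappa_m$ and $C>0$. There is an instance satisfying the assumptions of Theorem 1 for which*

$$
\mathbb Ef(\hat x_M)-f^*>\frac{c\,\delta mD}\mu+C\Big(\frac{LD^2}{M+1}+L\mu^2+\frac{\delta^2}{L\mu^2}\Big). \tag{3.5}
$$

*In particular, (1.1) is false in each dimension $m\le10$.*

### 3.2. SOLVING THE LEARNING PROBLEM

The loss (2.2) is not convex in general, so the convergence theorem is applied to it locally. We state explicitly what this application requires, both here and in [2].

**Theorem 3.** *Let $0<\varepsilon\le2LR^2$, and choose $M$, $\mu$ and $\delta\in(0,1]$ according to (3.4) with $D=2R$. Suppose that the model is defined on the closed $\mu$-neighborhood of $\Phi$ and that the loss agrees there with a function satisfying (3.1). Suppose also that the loss attains its minimum over $\Phi$ in $\operatorname{int}\Phi$. Then Algorithm 1 with $X=\Phi$ and the oracle of Lemma 1 has expected error at most $\varepsilon$. Its iterates are computed in*

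$$
O\Big(\frac{mLR^2}{\varepsilon}\,|Q|\Big(mps+\frac{ps}\alpha\ln\frac{8r}\delta+r\Big)\Big)
$$

*arithmetic operations.*

The proof is in Appendix B.4. The choice $\delta=\varepsilon\mu/(16mR)$ gives exactly Algorithm 2 of [2], so that algorithm needs no change of parameters in any dimension.

## 4. DISCUSSION AND CONCLUSIONS

The proof of Theorem 1 keeps the two routine parts of the standard analysis, namely the second-moment estimate and the telescoping sum. It uses no smoothed function, no differentiation under the integral sign, no divergence theorem and no evaluation of spherical integrals. The inequality $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$ is not needed either. In their place stand one reflection, the mean value theorem, and the sum of four instances of (3.1).

The simplification also improves the constants. In [2], the second moment of the step consumes half of the progress term $f(x)-f^*$. Here its gradient term cancels exactly, and the whole progress term survives. This halves the first term of (1.1) and produces the sharp coefficient $\kappa_m$.

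Theorem 2 concerns only Algorithm 1. For limits on the oracle error that apply to all algorithms, see [14].

## Appendix A. Proof for Section 2

**Proof of Lemma 1.** Put $\gamma=(1-\alpha)^{N+1}\le e^{-\alpha(N+1)}\le\delta/(8r)$. By (2.1),

$$
\pi_q=\alpha\sum_{k\ge0}(1-\alpha)^k(P_q^T)^k\pi_q^0=(1-\gamma)\tilde\pi_q+\gamma\pi'
$$

for some probability vector $\pi'$. Hence $\|\pi_q-\tilde\pi_q\|_1\le2\gamma$. Corresponding entries of $A_q\pi_q+b_q$ and $A_q\tilde\pi_q+b_q$ therefore differ by at most $2\gamma$, and both are at most $2$. The function $t\mapsto(t_+)^2$ is $4$-Lipschitz on $(-\infty,2]$, so $|\tilde f-f|\le8r\gamma\le\delta$.

For each query, forming and normalizing the weights costs $O(mps)$ operations. Each of the $N$ products by $P_q^T$ costs $O(ps)$, because the nodes without outgoing edges contribute a single multiple of $\pi_q^0$. Evaluating the summand of (2.2) costs $O(r)$. ∎

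## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 1

The number $\mathbb E\langle u,\xi\rangle^2$ is the same for all unit vectors $u$, and its sum over an orthonormal basis is $1$. Hence

$$
\mathbb E\langle w,\xi\rangle^2=\frac{\|w\|^2}m\qquad\text{for all }w\in\mathbb R^m. \tag{B.1}
$$

Fix $x\in X$ and put

$$
G=f(x)-f^*+\frac{\|\nabla f(x)\|^2}{8L}-L\mu^2.
$$

**Lemma B.1.** *If $\|z-x\|\le\mu$, then $\langle\nabla f(z),x-x^*\rangle\ge G$.*

**Proof.** Let $v=\nabla f(x)/(2L)$. By (3.1) and $\nabla f(x^*)=0$,

$$
f(x)+\langle\nabla f(x),v\rangle\le f(x+v)\le f(z)+\langle\nabla f(z),x+v-z\rangle+\tfrac L2\|x+v-z\|^2,
$$

$$
f(z)+\langle\nabla f(z),x^*+v-z\rangle\le f(x^*+v)\le f^*+\tfrac L2\|v\|^2.
$$

Add the two lines and use $\|x+v-z\|^2\le2\|v\|^2+2\mu^2$. This gives

$$
\langle\nabla f(z),x-x^*\rangle\ge f(x)-f^*+\langle\nabla f(x),v\rangle-\tfrac{3L}2\|v\|^2-L\mu^2=G.\qquad∎
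$$

**Lemma B.2.** *The vector $g=g(x,\xi)$ satisfies*

$$
\mathbb E\langle g,x-x^*\rangle\ge G-\frac{\kappa_m\delta mD}\mu,\qquad
\frac h2\,\mathbb E\|g\|^2\le\frac{\|\nabla f(x)\|^2}{8L}+\frac{mL\mu^2}{16}+\frac{\delta^2m}{L\mu^2}.
$$

**Proof.** Write $x-x^*=du$ with $\|u\|=1$ and $0\le d\le D$. Put $t=\langle\xi,u\rangle$ and $\xi'=\xi-2tu$. The reflection $\xi\mapsto\xi'$ preserves the uniform distribution and changes the sign of $t$. Therefore $\mathbb Et=0$ and

$$
\mathbb E\langle g,x-x^*\rangle=\frac{md}{\mu}\,\mathbb E\big[t\tilde f(x+\mu\xi)\big]
=m\,\mathbb E\Big[\frac{dt}{2\mu}\big(\tilde f(x+\mu\xi)-\tilde f(x+\mu\xi')\big)\Big]. \tag{B.2}
$$

By the mean value theorem, $f(x+\mu\xi)-f(x+\mu\xi')=2\mu t\langle\nabla f(z),u\rangle$ for some $z$ on the chord between the two points. Since $\|z-x\|\le\mu$, Lemma B.1 shows that the last bracket in (B.2) is at least

$$
t^2\langle\nabla f(z),x-x^*\rangle-\frac{\delta d|t|}\mu\ \ge\ t^2G-\frac{\delta D|t|}\mu.
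$$

The first claim follows, because $\mathbb Et^2=1/m$ and $\mathbb E|t|=\kappa_m$.

For the second claim, write $g=ma\xi$ with $a=(\tilde f(x+\mu\xi)-\tilde f(x))/\mu$. By (3.1), $|a-\langle\nabla f(x),\xi\rangle|\le L\mu/2+2\delta/\mu$. Hence

$$
a^2\le2\langle\nabla f(x),\xi\rangle^2+L^2\mu^2+\frac{16\delta^2}{\mu^2}.
$$

Now use $\frac h2\|g\|^2=\frac{ma^2}{16L}$ and (B.1). ∎

**Proof of Theorem 1.** Put $g_k=g(x_k,\xi_k)$ and $\rho_k=\mathbb E\|x_k-x^*\|^2$. Projection onto $X$ does not increase the distance to $x^*$, so

$$
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2h\Big(\langle g_k,x_k-x^*\rangle-\frac h2\|g_k\|^2\Big).
$$

Condition on $x_k$ and subtract the two bounds of Lemma B.2. The gradient terms cancel, and the expression in parentheses has conditional mean at least $f(x_k)-f^*-B$. Thus

$$
\mathbb Ef(x_k)-f^*\le4mL(\rho_k-\rho_{k+1})+B. \tag{B.3}
$$

Averaging over $k=0,\dots,M$ and using $\rho_0\le D^2$ proves (3.2).

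In the strongly convex case, $\tau\le L$ and the left side of (B.3) is at least $\frac\tau2\rho_k$. So $\rho_{k+1}\le\theta\rho_k+(1-\theta)\frac{2B}\tau$ with $0<\theta<1$. Iterating this and using $\mathbb Ef(x_M)-f^*\le\frac L2\rho_M$ proves (3.3). ∎

### B.2. Proof of Corollary 1

(a) The first, second and fourth terms of (1.1) are at least the corresponding terms of (3.2). It remains to decide when $\kappa_m\le\frac14$. By (B.1), $\kappa_m\le m^{-1/2}$, which settles $m\ge16$.

For the exact threshold, let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$. Its direction is uniform and independent of its length, so

$$
\kappa_m=\frac{\mathbb E|[\zeta]_1|}{\mathbb E\|\zeta\|}=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m+1)/2)}.
$$

The first quotient decreases in $m$, and $\kappa_{11}=\frac{63}{256}<\frac14<\frac{256}{315\pi}=\kappa_{10}$.

(b) Consider the bound $\mathbb Ef(x_M)-f^*\le\frac L2\big(wD^2+(1-w)\delta_\mu\big)$, which is affine in $w$. It holds for $w=1$ by (3.1). It holds for $w=\theta^M$ by (3.3), since $2B/\tau\le\delta_\mu$. Hence it holds for the intermediate value $w=(1-\frac\tau{16mL})^M$.

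(c) If $\varepsilon\ge LD^2/2$, every point of $X$ has error at most $\varepsilon$. Otherwise the four terms on the right of (3.2) are at most $\varepsilon/8$, $\varepsilon/4$, $\varepsilon/8$ and $\varepsilon^2/(64LD^2)\le\varepsilon/128$, respectively. ∎

### B.3. Proof of Theorem 2

We let the oracle error jump at the starting point, so that the mean step there points away from the minimizer.

Fix $a$ with $cm<a<\kappa_mm$, and let $L$ be a large integer. Define $H$ by $H(0)=0$ and $H'(y)=\max\{-a,\min\{Ly,a\}\}$. Take

$$
f(x)=H([x]_1-L^2),\qquad \tilde f(x)=f(x)+\operatorname{sign}[x]_1,\qquad X=[0,L^2+1]\times[-1,1]^{m-1},
$$

with $x_0=0$, $\mu=\delta=1$, $D=L^2+2m$ and $M=L^4$. Then (3.1) holds, and $f^*=0$ is attained at the interior point $(L^2,0,\dots,0)$. For $[x]_1\le2$ we have

$$
f(x)=a(L^2-[x]_1)-\frac{a^2}{2L}. \tag{B.4}
$$

Put $y_k=[x_k]_1$ and $\eta=(\kappa_m-a/m)/4\in(0,\frac14)$. Condition on the past, suppose that $y_k=y\in[0,\eta]$, and write $t=[\xi_k]_1$. Projection onto $X$ acts on each coordinate separately, so

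$$
y_{k+1}=\max\Big\{0,\ y+\frac Z{8L}\Big\},\qquad Z=at^2-t\operatorname{sign}(y+t)+t\operatorname{sign}y.
$$

Here $|Z|\le a+2$. Considering the cases $|t|>y$ and $|t|\le y$ gives $t\operatorname{sign}(y+t)\ge|t|-2y$. Therefore

$$
\mathbb EZ\le\frac am-\kappa_m+2y\le-2\eta.
$$

Let $\lambda=2\eta/(a+2)^2$. Since $e^w\le1+w+w^2$ for $|w|\le1$, we get $\mathbb Ee^{\lambda Z}\le1$.

Let $T$ be the first index with $y_T>\eta$, and put $W_k=\exp(8\lambda Ly_{\min\{k,T\}})$. For $k<T$ we have $W_{k+1}\le1+W_ke^{\lambda Z}$, and for $k\ge T$ we have $W_{k+1}=W_k$. Hence $\mathbb EW_M\le M+1$. By Markov's inequality,

$$
\mathbb P(T\le M)\le(L^4+1)e^{-8\lambda\eta L}\to0\qquad\text{as }L\to\infty.
$$

On the event $T>M$, (B.4) gives $f(\hat x_M)\ge a(L^2-1)-a^2/(2L)$. Since $f\ge0$, the left side of (3.5) is at least $(a-o(1))L^2$. The right side is $cmL^2+O(L)$, so (3.5) holds for large $L$.

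For $m\le10$ we have $\kappa_m>\frac14$ by Appendix B.2. Taking $c=\frac14$ and $C=8m$ then contradicts (1.1). ∎

### B.4. Proof of Theorem 3

The algorithm queries only the closed $\mu$-neighborhood of $\Phi$, where Lemma 1 bounds the oracle error by $\delta$. Corollary 1(c), applied to the convex function that agrees with the loss there, gives the required accuracy. There are $M+1=O(mLR^2/\varepsilon)$ iterations. Each needs two oracle values and $O(m)$ further operations, so Lemma 1 gives the stated cost. ∎
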